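# Iterated nonlinear principal components of random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what happens when a random variable is repeatedly replaced by its first nonlinear principal component. Suppose that its density $f$ and distribution function $F$ satisfy $f\ge c\,F(1-F)\,|\log (F(1-F))|^{a}$ for some $c>0$ and $a>1/2$; the normal law corresponds to $a=1/2$. On this class we prove that the iteration is topologically conjugate to the squaring of a function on $(0,1)$. The limits of the standardized iterates are exactly the standardized bounded laws with an atom at each extreme value. For a generic positive continuous density on a compact interval, the limit is a two-point law. In every dimension $d$ we also prove that the first $d$ nonlinear principal components of a random vector, when they exist, have at least twice its negentropy. The factor 2 is optimal.

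*MSC:* Primary 60E05; secondary 60E15; 60F05; 47A75; 62H25

*Keywords:* Böttcher coordinate; Chernoff–Poincaré inequality; Negentropy; Nonlinear principal components; Stein kernel

## 1. Introduction

Linear principal components analysis is idempotent: the principal components of a random vector are their own principal components. This property is lost for the nonlinear principal components (NLPCs) of Salinelli [18], which maximize the variance of $u(\mathbf X)$ under a constraint on the gradient of $u$.

Goia and Salinelli [10] studied NLPCs of a real random variable $X$. They showed that the first transformation $\varphi_1$ optimizes the Chernoff–Poincaré inequality, that it is strictly monotone, and that together with its variance it determines the density of $X$. Thus $\varphi_1(X)$ measures the same quantity as $X$ on a new scale, and the analysis can be repeated on that scale. In their examples the normal law is unchanged, the uniform law becomes the arcsine law, and the exponential law has no NLPC. *Where does the repetition lead?*

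We know of no earlier study of this question. The closest results concern a single step. The normal law is characterized by the linearity of $\varphi_1$ [3,6,19], and a quantitative form of this fact is given in [8]. The law of an eigenfunction is compared with a reference law through its gradient in [16,20], and the relative entropy of a vector of eigenfunctions is bounded from above in [14]. Berry and Harlim [1] iterate diffusion maps. They retain enough eigenfunctions for the embedding to be nearly isometric, and obtain a nontrivial evolution only after introducing an external feature.

The paper has three parts. The first (Sections 2 and 3) treats one step. On the line, the *law* of $\varphi_1(X)$ already determines that of $X$, up to location and scale. In $\mathbb R^d$, passing to the first $d$ NLPCs at least doubles the negentropy. This gives a dimension-free converse to normal approximation results for eigenfunctions: if the first $d$ NLPCs are jointly close to normal in entropy, so is the original vector. No log-concavity or smoothness of the density is needed.

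The second part (Sections 4 and 6) contains the main result. For laws with tails lighter than normal in the sense stated in the abstract, a global change of coordinates turns the iteration into $w\mapsto w^2$. From this we obtain a necessary and sufficient condition for convergence, all possible limits, and the generic limit.

The third part (Section 5) applies these results. For the densities proportional to $\exp(-|x|^\alpha)$, the iteration stops after at most one step if $\alpha<2$, is stationary if $\alpha=2$, and converges to a fair coin if $\alpha>2$. We also show that the backward iteration always converges to the normal law.

## 2. Notation, definitions and an inversion result

Let $\Upsilon$ be the set of laws with finite variance whose density $f$ is positive a.e. on an open interval $D$ and zero outside it. We use the same letter for a random variable and its law, and identify laws that differ by an increasing affine map. Limits in law always refer to the standardized versions. For positive functions, $u\propto v$ means that $u/v$ is constant, and $u\asymp v$ means that it lies between two positive constants. Relations between measurable functions hold a.e.

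**Definition 2.1.** For $X\in\Upsilon$ let
$$\lambda_1(X)=\sup\{\operatorname{Var}u(X):\ u\text{ locally absolutely continuous on }D,\ \mathbb E[u'(X)^2]=1\}.$$
If the supremum is finite and attained at a centered function $\varphi_1$, then $\varphi_1(X)$ is the *first NLPC* of $X$. Its law is denoted by $TX$.

We will see that $\varphi_1$ is monotone and unique up to sign. We always take it increasing.

A law in $\Upsilon$ is described by its quantile function $Q=F^{-1}$, or by its *quantile density* $q=Q'=1/(f\circ Q)$. The latter is positive and locally integrable on $(0,1)$, and is defined up to a constant factor. Put
$$\rho(p)=p(1-p),\qquad L=\log(1/\rho),\qquad k(p,s)=\min(p,s)-ps,\qquad K\mu(p)=\int_0^1k(p,s)\,\mu(ds),$$
where $\mu$ is a measure or a density. For positive $\mu$, the function $K\mu$ is concave whenever it is finite. We will constantly use
$$\rho(p)\rho(s)\le k(p,s)\le\min\{\rho(p),\rho(s)\}.\tag{1}$$
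For any centered variable $Y$ with quantile function $Q_Y$, Fubini's theorem and Hoeffding's covariance identity give
$$K(dQ_Y)(p)=\int_p^1Q_Y(s)\,ds,\qquad \operatorname{Var}Y=\int K(dQ_Y)\,dQ_Y.\tag{2}$$
In particular the Stein kernel $\tau_X(x)=f(x)^{-1}\int_x^\infty(t-\mathbb EX)f(t)\,dt$ satisfies $\tau_X\circ Q=q\,Kq$.

**Theorem 2.1.** *Let $X,Z\in\Upsilon$ have quantile densities $q$ and $r$.*

(i) *If $\varphi_1$ exists, it is strictly monotone and unique up to sign, and $TX\in\Upsilon$.*

(ii) *$TX$ exists and equals $Z$ if and only if $r\propto q^2Kr$. In that case*
$$\lambda_1(X)\,r=q^2Kr.\tag{3}$$

(iii) *Each $Z\in\Upsilon$ is the first NLPC of exactly one law in $\Upsilon$, namely $T^{-1}Z=\int^Z\tau_Z(z)^{-1/2}dz$.*

**Proof.** Let $A_qv=q\,K(qv)$, acting in $L^2(0,1)$. With $v=u'\circ Q$ we have $\mathbb E[u'(X)^2]=\|v\|_2^2$. If $v\ge0$, then (2) gives $\operatorname{Var}u(X)=\langle v,A_qv\rangle$. Replacing $u'$ by $|u'|$ does not decrease the variance, so $\lambda_1(X)=\|A_q\|$ by monotone convergence.

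When this norm is finite, the variance formula extends to signed $v$. The maximizers are then the unit eigenfunctions of the positive semidefinite operator $A_q$ for the eigenvalue $\|A_q\|$. Since the kernel is strictly positive, such an eigenfunction is unique up to sign and may be taken positive. The quantile density of $\varphi_1(X)$ is $r=qv$, and the eigenvalue equation is (3).

Conversely, given $Z$, set $q=(r/Kr)^{1/2}$ and $v=(rKr)^{1/2}$. Then $v\in L^2$ by (2), $v>0$, $qv=r$ and $A_qv=v$. Schur's test gives $\|A_q\|=1$. Hence $q$ defines a law with variance $\langle1,A_q1\rangle\le1$ and first NLPC $Z$. Finally, $q=r\,(\tau_Z\circ Q_Z)^{-1/2}$. □

The existence part of (iii) is a reformulation of the classical bound $\operatorname{Var}u(Z)\le\mathbb E[\tau_Z(Z)u'(Z)^2]$ of [4,12].

We will need one consequence of the Chernoff–Poincaré inequality. By [3], there is a universal $\beta>0$ such that $\lambda_1(X)\le1$ implies $\mathbb E\,e^{\beta|X-\mathbb EX|}\le2$. Jensen's inequality and (2) then give $Kq(p)\le\beta^{-1}p\log(2/p)$, and likewise with $1-p$ in place of $p$. So, for a universal $C_0$,
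$$\lambda_1(X)\le1\quad\Longrightarrow\quad Kq\le C_0\,\rho L.\tag{4}$$

## 3. The entropy of NLPCs

In this section $\mathbf X$ is a square integrable vector in $\mathbb R^d$ whose density $f$ is positive a.e. on an open set $\Omega$ and zero outside it. Its linear principal components have variances $\sigma_1^2\ge\dots\ge\sigma_d^2$.

Call $u\in W^{1,1}_{\rm loc}(\Omega)$ *admissible* if $u(\mathbf X)$ and $\nabla u(\mathbf X)$ are square integrable. Following [18], $\varphi_j$ maximizes $\mathbb E[u(\mathbf X)^2]$ among centered admissible $u$ that satisfy $\mathbb E|\nabla u(\mathbf X)|^2=1$ and are uncorrelated with $\varphi_1,\dots,\varphi_{j-1}$. The maximum is $\lambda_j$.

The *negentropy* $\mathcal J(\mathbf X)\in[0,\infty]$ is the relative entropy of $\mathbf X$ with respect to the normal vector $\mathbf N_{\mathbf X}$ with the same mean and covariance. It is affine invariant and equals $h(\mathbf N_{\mathbf X})-h(\mathbf X)$, where $h$ is differential entropy.

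**Theorem 3.1.** *Suppose that $\varphi_1,\dots,\varphi_d$ exist, and let $\mathbf Z=(\varphi_1(\mathbf X),\dots,\varphi_d(\mathbf X))$. Then*
$$\mathcal J(\mathbf Z)\ \ge\ 2\,\mathcal J(\mathbf X)+\sum_{j=1}^d\log\frac{\lambda_j}{\sigma_j^2}\ \ge\ 2\,\mathcal J(\mathbf X).\tag{5}$$

The factor 2 is shown to be optimal in Corollary 4.1. The transport step below is modelled on Cordero-Erausquin's proof of the logarithmic Sobolev inequality [7].

**Proof.** The span of the first $j$ centered linear components contains a nonzero element uncorrelated with $\varphi_1,\dots,\varphi_{j-1}$. Hence $\lambda_j\ge\sigma_j^2$, which gives the second inequality. For the first we may assume $\mathcal J(\mathbf Z)<\infty$, so that $\mathbf Z$ has a density $f_{\mathbf Z}$ of finite entropy.

Write $\Phi=(\varphi_1,\dots,\varphi_d)$, $\Lambda=\operatorname{diag}(\lambda_j)$ and $\Gamma_{ij}=\nabla\varphi_i(\mathbf X)\cdot\nabla\varphi_j(\mathbf X)$. The covariance of $\mathbf Z$ is $\Lambda$. The Euler equations are $\mathbb E[\varphi_ju]=\lambda_j\mathbb E[\nabla\varphi_j\cdot\nabla u]$ for all admissible $u$. Let $\chi$ be smooth with bounded first and second derivatives. Taking $u=(\partial_j\chi)\circ\Phi$ and summing over $j$, we obtain
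$$\mathbb E\operatorname{tr}\big(\Gamma\,\nabla^2\chi(\mathbf Z)\big)=\mathbb E\big[\Lambda^{-1}\mathbf Z\cdot\nabla\chi(\mathbf Z)\big].\tag{6}$$

Let $\gamma$ be the density of $\mathcal N(0,\Lambda)$. By the Brenier–McCann theorem (see [15]), there is a convex $\psi:\mathbb R^d\to(-\infty,\infty]$ such that $\nabla\psi(\mathbf Z)$ has density $\gamma$. Almost surely $\psi$ is finite near $\mathbf Z$ and has a second order Taylor expansion there, with a Hessian $H$ satisfying
$$f_{\mathbf Z}(\mathbf Z)=\gamma(\nabla\psi(\mathbf Z))\det H.\tag{7}$$

For large $R$, the function $\psi_R(z)=\inf_y\{\psi(y)+R|z-y|\}$ is convex and $R$-Lipschitz. On the event $B_R=\{|\nabla\psi(\mathbf Z)|<R\}$ it coincides with $\psi$ near $\mathbf Z$. Apply (6) to mollifications of $\psi_R$. On $B_R$, their gradients and Hessians at $\mathbf Z$ converge to $\nabla\psi(\mathbf Z)$ and $H$. Off $B_R$, their gradients are bounded by $R\le|\nabla\psi(\mathbf Z)|$. The integrand on the left of (6) is nonnegative, so Fatou's lemma gives
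$$\mathbb E[1_{B_R}\operatorname{tr}(\Gamma H)]\le\mathbb E[1_{B_R}\Lambda^{-1}\mathbf Z\cdot\nabla\psi(\mathbf Z)]+\mathbb E[1_{B_R^c}|\Lambda^{-1}\mathbf Z|\,|\nabla\psi(\mathbf Z)|].$$
Let $R\to\infty$. Both $\mathbf Z$ and $\nabla\psi(\mathbf Z)$ are centered with covariance $\Lambda$, so the Cauchy–Schwarz inequality yields
$$\mathbb E\operatorname{tr}(\Gamma H)\le d.\tag{8}$$

Next, a map in $W^{1,1}_{\rm loc}$ satisfies the area formula after a null set is removed from its domain [11]. Since $\mathbf Z$ has a density, it follows that $\det\nabla\Phi(\mathbf X)\ne0$ a.s. and that $f_{\mathbf Z}(z)=\sum_{\Phi(x)=z}f(x)/|\det\nabla\Phi(x)|$ for a.e. $z$. Keeping one term of the sum gives, almost surely,
$$\det\Gamma\ge f(\mathbf X)^2/f_{\mathbf Z}(\mathbf Z)^2.\tag{9}$$

The eigenvalues of $\Gamma H$ are positive, and $t-1\ge\log t$. By (7) and (9),
$$\operatorname{tr}(\Gamma H)-d\ge\log\det(\Gamma H)\ge2\log f(\mathbf X)-\log f_{\mathbf Z}(\mathbf Z)-\log\gamma(\nabla\psi(\mathbf Z)).$$
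The negative part of $\log f(\mathbf X)$ is integrable because $\mathbf X$ has second moments. Taking expectations and using (8), we find $2h(\mathbf X)\ge h(\mathbf Z)+h(\mathbf N_{\mathbf Z})$. This is the first inequality in (5), since $2h(\mathbf N_{\mathbf Z})-2h(\mathbf N_{\mathbf X})=\sum_j\log(\lambda_j/\sigma_j^2)$. □

**Remark 3.1.** Pinsker's inequality and (5) give $d_{\rm TV}(\mathbf X,\mathbf N_{\mathbf X})^2\le\mathcal J(\mathbf Z)/4$. In particular, only a normal vector can have its first $d$ NLPCs jointly normal. Moreover, a law of finite entropy that returns to an invertible affine image of itself after finitely many steps must be normal. Unlike the characterization in [19], these statements do not assume that any $\varphi_j$ is linear.

## 4. Linearization and limit laws

We return to the real line. Let $\mathcal W$ be the set of positive measurable functions on $(0,1)$, taken up to a constant factor, such that
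$$w\le CL^{-a}\quad\text{for some }C\text{ and some }a>1/2.$$
Define
$$\Upsilon_+=\{X\in\Upsilon:\ \rho q\in\mathcal W\}.$$
This is the class described in the abstract. It contains every law satisfying condition (12) of [10], namely
$$D\text{ is bounded and }f\asymp1\text{ on }D.\tag{10}$$
The normal law has $\rho q\asymp L^{-1/2}$ and lies just outside it.

We give $\mathcal W$, and $\Upsilon_+$ through quantile densities, the topology of Hilbert's projective metric
$$d_H(u,v)=\operatorname{ess\,sup}\log(u/v)-\operatorname{ess\,inf}\log(u/v)\in[0,\infty].$$

Write $[g]=g/g(1/2)$, and let $\mathcal K$ be the set of positive concave functions on $(0,1)$ that equal 1 at $1/2$. Every $c\in\mathcal K$ satisfies
$$2\rho\le c\le2,\tag{11}$$
and $\mathcal K$ is closed under finite or countable weighted geometric means.

Suppose that all the iterates $X_n=T^nX$ exist, with quantile densities $q_n$. We define
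$$g_n=[Kq_n]\in\mathcal K,\qquad c_n=\prod_{j\ge1}g_{n+j}^{\,2^{-j}}\in\mathcal K,\qquad W(X)=q_0\,c_0.\tag{12}$$
The product imitates Böttcher's coordinate for a quadratic polynomial (see [17]).

**Theorem 4.1.** *Every $X\in\Upsilon_+$ has a first NLPC, and $TX\in\Upsilon_+$. The map $W$ is a homeomorphism of $\Upsilon_+$ onto $\mathcal W$. It satisfies $W(X)\asymp\rho q$ and*
$$W(TX)=W(X)^2.$$

The functional equation is immediate from (12). The substance of the theorem is that $W$ is a global coordinate: every $w\in\mathcal W$ arises from exactly one law in $\Upsilon_+$.

To describe the limits, associate with each standardized law $Y$, possibly with atoms, the measure
$$\nu_Y(dp)=\Big(\int_p^1Q_Y(s)\,ds\Big)\,dQ_Y(p).$$
By (2) it is a probability measure on $(0,1)$. It is the point mass at $p_*$ exactly when $Y$ takes two values, the smaller with probability $p_*$.

**Theorem 4.2.** *For $X\in\Upsilon_+$, put $w=W(X)$ and $\nu_n(dp)=w^{2^n}dp\big/\int w^{2^n}$.*

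(a) *The standardized $X_n$, $n\ge1$, are uniformly bounded. They converge in law if and only if $\nu_n$ converges weakly on $[0,1]$ to some $\nu$. The limit is then the unique standardized $Y$ with $\nu_Y=\nu$.*

(b) *A standardized law is the limit of an orbit in $\Upsilon_+$ if and only if it is bounded and has an atom at each of its two extreme values. Every such law is the limit of an orbit whose initial law satisfies (10).*

(c) *Let $\mathcal C$ be the complete metric space of laws with a positive continuous density on a compact interval, with the metric $d_H$. For all $X$ in a dense $G_\delta$ subset of $\mathcal C$, the function $w$ has a unique maximum point $p_*$, and $X_n$ converges to the two-point law with masses $p_*$ and $1-p_*$.*

Both theorems are proved in Section 6. There we also derive the exact growth of the negentropy.

**Corollary 4.1.** *If $X$ satisfies (10) and $w=W(X)$, then*
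$$\lim_{n\to\infty}2^{-n}\mathcal J(X_n)=\log\|w\|_\infty-\int_0^1\log w\ \in(0,\infty).$$
*In no dimension can the factor 2 in $\mathcal J(\mathbf Z)\ge2\mathcal J(\mathbf X)$ be increased.*

## 5. Examples and further results

Although $W(X)$ is rarely explicit, its maximum can often be controlled.

**Theorem 5.1.** (i) *If $X\in\mathcal C$ has a log-convex density, then $X_n$ converges to a two-point law.*

(ii) *If $X\in\Upsilon_+$ is symmetric about $0$ and $\tau_X$ is strictly decreasing in $|x|$, then $X_n$ converges to the uniform law on $\{-1,1\}$.*

**Proof.** (i) The function $1/q=f\circ Q$ is convex, since its derivative is $(\log f)'\circ Q$. The function $c_0=(g_1c_1)^{1/2}$ is strictly concave, because $g_1$ is. The continuous function $w=qc_0$ vanishes at $0$ and $1$; let $m$ be its maximum. Then $c_0-m/q$ is nonpositive and strictly concave, so it vanishes at only one point. Hence $\nu_n$ tends to a point mass, and Theorem 4.2(a) applies.

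(ii) Let $\mathcal M$ be the cone of nonnegative functions that are symmetric about $1/2$ and nondecreasing on $(0,1/2)$. Since $q$ is symmetric,
$$v\in\mathcal M\cap L^2\quad\Longrightarrow\quad K(qv)/Kq\in\mathcal M.\tag{13}$$
It suffices to check this for $v=1_{(t,1-t)}$. On $(0,t]$ the quotient is a multiple of $p/Kq(p)$. On $[t,1/2]$ it equals $1-C/Kq(p)$ with $C\ge0$. Both expressions are nondecreasing, because $Kq$ is positive, concave and symmetric.

By assumption $qKq\in\mathcal M$, so (13) shows that $A_q$ preserves $\mathcal M\cap L^2$. The positive top eigenfunction $v$ is the limit of the normalized functions $A_q^j1$, so $v\in\mathcal M$. With $q_1=qv$ we get $q_1Kq_1=\lambda_1v^2\in\mathcal M$, and $g_1/g_0\in\mathcal M$ by (13).

By induction $g_n/g_0\in\mathcal M$ for all $n$. Therefore $w\propto(qKq)\prod_{n\ge1}(g_n/g_0)^{2^{-n}}$ is symmetric and strictly increasing on $(0,1/2)$. So $\nu_n$ tends to the point mass at $1/2$. □

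**Example 5.1.** The bounded examples of [10] all converge to two-point laws. The truncated exponential is covered by (i). The densities $C(1-x^2)^\alpha$ on $(-1,1)$, $\alpha\ge0$, have $\rho q\asymp\rho^{1/(\alpha+1)}$ and $\tau_X(x)=(1-x^2)/(2\alpha+2)$. By (ii) they converge to a fair coin. This includes the uniform and Wigner laws.

**Example 5.2.** Let $f\propto\exp(-|x|^\alpha)$ with $\alpha>0$. Then $\rho q\asymp L^{-a}$ with $a=1-1/\alpha$, and
$$\tau_X(x)=\frac1\alpha\int_0^\infty(|x|^\alpha+s)^{2/\alpha-1}e^{-s}\,ds.$$
For $\alpha>2$, part (ii) gives convergence to a fair coin. For $\alpha=2$ the law is fixed.

For $\alpha<2$, $T^2X$ does not exist. Indeed, suppose that $TX$ exists and put $g=Kq_1$. By (3), $\lambda_1g=K(q^2g)$, so $\lambda_1g(p)\ge\frac p2\int_p^{1/2}q^2g$ for $p<1/2$. Thus a bound $g\ge c\rho L^m$ on $(0,1/2)$, with $m\ge0$, improves to $g\ge c'\rho L^{m+1-2a}$. Since $a<1/2$ and the bound holds for $m=0$, it holds for every $m$. By (4), $\lambda_1(TX)=\infty$.

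**Example 5.3.** The standard exponential law has $\tau_Z(z)=z$. By Theorem 2.1 it is the first NLPC of the Rayleigh variable $2\sqrt Z$, for which $\rho q\le CL^{-1/2}$. The exponential law has no NLPC [10, Example 3.4]. So Theorem 4.1 fails if $a=1/2$ is allowed.

We conclude this section with the backward iteration, which needs no tail condition. It is the recursion $r\mapsto(r/Kr)^{1/2}$. For a matrix in place of $K$, this is the symmetric scaling algorithm whose convergence is studied in [13].

**Theorem 5.2.** *For every $Z\in\Upsilon$, the standardized law $T^{-n}Z$ converges to $\mathcal N(0,1)$ in total variation.*

**Proof.** Let $r_0$ be a quantile density of $Z$, and set
$$r_{n+1}=(r_n/Kr_n)^{1/2},\qquad t_n=r_nKr_n,\qquad e_n=\|1-\sqrt{t_n}\|_2^2.$$
Multiplying $r_0$ by a small constant, we may assume $e_0<1$.

By the proof of Theorem 2.1, $A=A_{r_{n+1}}$ satisfies $0\le A\le I$ and $A\sqrt{t_n}=\sqrt{t_n}$. Also $A1=t_{n+1}$. Hence $1-t_{n+1}=(I-A)(1-\sqrt{t_n})$. Since $(1-t)^2\ge(1+t)(1-\sqrt t)^2$, we obtain
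$$e_{n+1}+\int t_{n+1}(1-\sqrt{t_{n+1}})^2\le\|1-t_{n+1}\|_2^2\le e_n.$$
Thus $t_n(1-\sqrt{t_n})^2\to0$ a.e. Moreover, for $n\ge1$ the $t_n$ are bounded in $L^2$ and $\int t_n\ge1-\sqrt{e_0}>0$.

By induction $r_n=b_nr_0^{\varepsilon}/\gamma_n$, with $\varepsilon=2^{-n}$, constants $b_n>0$ and $\gamma_n\in\mathcal K$. From (1) and (11),
$$\int t_n\le\frac{b_n^2}4\Big(\int\rho^{-1/2}r_0^\varepsilon\Big)^2,\qquad t_n\ge\frac{b_n^2}4\,\rho\,r_0^\varepsilon\int\rho\,r_0^\varepsilon.$$
Since $\int\rho r_0<\infty$, Hölder's inequality shows that $\int\rho^{-1/2}r_0^\varepsilon$ is bounded for $n\ge3$. The first estimate therefore gives $\liminf b_n>0$, and the second gives $\liminf t_n>0$ a.e.

Consequently $t_n\to1$ a.e. and in $L^1$. In quantile coordinates, the standardized law $T^{-n}Z$ has Stein kernel $t_n/\int t_n$. The result follows from the bound $d_{\rm TV}(Y,\mathcal N(0,1))\le2\,\mathbb E|1-\tau_Y(Y)|$ for standardized $Y$ [5]. □

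## 6. Technical results and proofs

We first record the algebra behind (12). By (3), $q_n\propto q_{n-1}^2g_n$, and by definition $c_{n-1}^2=g_nc_n$. Hence $q_nc_n\propto(q_{n-1}c_{n-1})^2$. For any infinite orbit, with $w=q_0c_0$, we thus have
$$q_n\propto w^{2^n}/c_n,\qquad c_{n-1}^2=c_n\,\big[K(w^{2^n}/c_n)\big].\tag{14}$$
The plan is to show that the second relation, read from large $n$ to small $n$, is a uniform contraction. This requires keeping the mass of $w^{2^n}$ away from $0$ and $1$.

We call a constant *locally uniform* if, whenever $X^{(j)}\to X$ in $d_H$, one value serves for $X$ and for all $X^{(j)}$ with $j$ large.

**Lemma 6.1.** *If $X\in\Upsilon_+$, then $\lambda_1(X)\le\int\rho q^2<\infty$ and $TX$ exists. Moreover $g_1\asymp\rho$ and $\rho q_1\asymp(\rho q)^2$, so $TX\in\Upsilon_+$. The maps $X\mapsto g_1$ and $X\mapsto TX$ are continuous for $d_H$.*

**Proof.** The integral $S=\int\rho q^2\le C\int\rho^{-1}L^{-2a}$ is finite because $2a>1$. By (1), $A_q$ has Hilbert–Schmidt norm at most $S$. So $\lambda=\lambda_1(X)\le S$ is attained, at a positive unit eigenfunction $v$.

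Put $r=qv$ and $g=Kr$. Then $g\le\int\rho qv\le\sqrt S$ and $\lambda g=K(q^2g)$. Choose $\eta>0$ with $\int_{\rho<\eta}\rho q^2<\lambda/2$, and let $N_\varepsilon=\sup g/(\rho+\varepsilon)<\infty$. By (1), $k(p,s)(\rho(s)+\varepsilon)\le(\rho(p)+\varepsilon)\rho(s)$. Splitting the integral at $\rho=\eta$ gives
$$\lambda g\le\tfrac12\lambda N_\varepsilon(\rho+\varepsilon)+\eta^{-1}S^{3/2}\rho.$$
Hence $N_\varepsilon\le2S^{3/2}/(\lambda\eta)$. Letting $\varepsilon\to0$ gives $g\le C\rho$, while $g\ge\rho\int\rho r$ by (1). Then (3) gives $r\asymp\rho q^2$.

For continuity, let $q^{(j)}/q\to1$ in $L^\infty$. Then $A_{q^{(j)}}\to A_q$ in norm. The top eigenvalue is simple and isolated, so $\lambda^{(j)}\to\lambda$ and $v^{(j)}\to v$ in $L^2$. It follows that $g^{(j)}\to g$ uniformly.

The bound $g\le C\rho$ is locally uniform. By (3) and dominated convergence, $r^{(j)}\to r$ in $L^1$. Now $|g^{(j)}-g|\le\rho\,\|r^{(j)}-r\|_1$, so $g^{(j)}/g\to1$ and $r^{(j)}/r\to1$ in $L^\infty$. □

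The constants in Lemma 6.1 could a priori deteriorate along the orbit. The next lemma is what prevents this.

**Lemma 6.2.** *Let $\rho q_0\le CL^{-a}$ with $a>1/2$, and scale $q_0$ so that $\|A_{q_0}\|=1$. Then $w=q_0c_0$ satisfies*
$$2\rho q_0\le w\le C'L^{1/2-a}$$
*with a locally uniform $C'$.*

**Proof.** The lower bound is (11). Scale every $q_n$ so that $\|A_{q_n}\|=1$, and put $y_n=C_0L\rho q_n$. By (3) and (4), $q_{n+1}=q_n^2Kq_{n+1}\le C_0\rho Lq_n^2$. In other words,
$$y_{n+1}\le y_n^2.$$
By Lemma 6.1, $y_1\le C''L^{1-2a}$ with a locally uniform $C''$. Choose $\eta\in(0,1/4)$, again locally uniformly, so that $y_1\le1/2$ on $\{\rho<\eta\}$. On that set $q_n\le2^{1-n}q_1$, so $\int_{\rho<\eta}\rho q_n^2\to0$. But $\int\rho q_n^2\ge\|A_{q_n}\|=1$. Hence, for large $n$, the essential supremum of $q_n$ on $\{\rho\ge\eta\}$ is at least 1.

Write $q_n=b_nw^{2^n}/c_n$ as in (14). Let $m$ be the essential supremum of $w$ on $\{\rho\ge\eta\}$, which is at most twice that of $q_0$. By (11), $b_nm^{2^n}\ge2\eta$ for large $n$. Therefore, on all of $(0,1)$,
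$$\Big(\frac wm\Big)^{2^n}\le\frac{q_n}\eta\le\frac{y_1^{2^{n-1}}}{\eta\,C_0L\rho}.$$
Taking $2^n$-th roots and letting $n\to\infty$ gives $w\le m\sqrt{y_1}$. □

Let $\mathcal N_M$ be the set of probability measures $\nu$ on $(0,1)$ with $\int\rho^{-1}d\nu\le M$.

**Lemma 6.3.** *Fix a positive function $w_-$ and constants $C,b>0$ and $s_0>1/b$. There are $M,\eta>0$ with the following property. If $w_-\le w\le CL^{-b}$ and $s\ge s_0$, then $\nu=w^sdp/\int w^s$ belongs to $\mathcal N_M$, and*
$$\int_{\rho<\eta}\rho^{-1}d\nu\le M2^{-s}.\tag{15}$$

**Proof.** Choose $t>0$ such that $E=\{w_-\ge t\}$ has positive measure. Choose $\eta$ such that $CL^{-b}\le t/2$ on $\{\rho<\eta\}$. Then
$$\int w^s\ge t^s|E|,\qquad\int_{\rho<\eta}\rho^{-1}w^s\le(t/2)^{s-s_0}C^{s_0}\int\rho^{-1}L^{-bs_0},$$
and the last integral is finite. This proves (15). The set $\{\rho\ge\eta\}$ contributes at most $1/\eta$ to $\int\rho^{-1}d\nu$. □

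Put $\mathcal K_M=\{c\in\mathcal K:c\le4M^2\rho\}$. Under $d_H$ this is a complete metric space of diameter at most $\Delta=2\log(2M^2)$. For $\nu\in\mathcal N_M$ and $c\in\mathcal K$ define
$$R_\nu c=\big(c\,[K(\nu/c)]\big)^{1/2}.$$
The use of $d_H$ for such maps goes back to [2,9]. Birkhoff's theorem does not apply directly, because the kernel $k$ has infinite projective diameter. The moment bound on $\nu$ takes the place of that hypothesis.

**Lemma 6.4.** *Let $\nu\in\mathcal N_M$. For every $c\in\mathcal K$ we have $[K(\nu/c)]\in\mathcal K_M$. The map $R_\nu$ is a contraction of $\mathcal K_M$, with a ratio $\theta<1$ depending only on $M$.*

**Proof.** Put $\mu=\nu/c$. By (11) and Jensen's inequality,
$$\mu(0,1)\le\frac M2,\qquad\int\rho\,d\mu\ge\frac1{2M}.\tag{16}$$
So $\rho/(2M)\le K\mu\le M\rho/2$ by (1). This proves the first assertion, and shows that $R_\nu$ preserves $\mathcal K_M$.

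Let $c,\tilde c\in\mathcal K_M$ and $x=d_H(c,\tilde c)\le\Delta$. The function $c/\tilde c$ takes values in some interval $[m,me^x]$. The quotient $K(\nu/\tilde c)(p)/K\mu(p)$ is the mean of $c/\tilde c$ under the probability measure
$$\frac{k(p,s)\,\mu(ds)}{K\mu(p)}\ \ge\ \frac2M\,\rho(s)\,\mu(ds).$$
The right side does not depend on $p$ and has mass at least $M^{-2}$. Hence the quotient is at least $m$, and its oscillation is at most $(1-M^{-2})m(e^x-1)$. Thus
$$d_H\big(K(\nu/c),K(\nu/\tilde c)\big)\le\omega(x):=\log\big(1+(1-M^{-2})(e^x-1)\big).$$
The function $\omega$ is convex, with $\omega(0)=0$ and $\omega(\Delta)<\Delta$. We may therefore take $\theta=\frac12(1+\omega(\Delta)/\Delta)$. □

**Proof of Theorem 4.1.** Lemma 6.1 gives $T\Upsilon_+\subset\Upsilon_+$, and (14) gives the functional equation. Define $\nu_n$ from $w$ as in Theorem 4.2. Then (14) reads
$$g_n=[K(\nu_n/c_n)],\qquad c_{n-1}=R_{\nu_n}c_n,\qquad n\ge1.\tag{17}$$

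*Size and continuity of $W$.* By Lemmas 6.2 and 6.3, there are locally uniform $M$ and $n_0$ such that $\nu_n\in\mathcal N_M$ for $n\ge n_0$. For these $n$, Lemma 6.4 gives $g_n\in\mathcal K_M$. For $1\le n<n_0$, Lemma 6.1 gives $g_n\asymp\rho$. Hence $c_0\asymp\rho$ and $W(X)\asymp\rho q$. In particular $W(X)\in\mathcal W$.

If $X^{(j)}\to X$, then
$$d_H\big(W(X^{(j)}),W(X)\big)\le d_H(q^{(j)},q)+\sum_{n\ge1}2^{-n}d_H(g_n^{(j)},g_n).$$
Each term tends to 0 by Lemma 6.1. For large $j$, the terms with $n\ge n_0$ are at most $2^{-n}\Delta$. So $W$ is continuous.

*Bijectivity.* Let $w\in\mathcal W$. By Lemma 6.3 with $s_0=2$, all the $\nu_n$, $n\ge1$, lie in one $\mathcal N_M$. By Lemma 6.4 there is exactly one sequence $(c_n)_{n\ge0}$ in $\mathcal K_M$ with $c_{n-1}=R_{\nu_n}c_n$, namely
$$c_n=\lim_{m\to\infty}R_{\nu_{n+1}}\cdots R_{\nu_m}(4\rho).$$
If $W(X)=w$, then (17) and Lemma 6.4 put all the $g_n$ of $X$ with $n\ge1$, and hence all its $c_n$, in $\mathcal K_M$. So its $c_n$ are the ones just found, and $q\propto w/c_0$. This proves injectivity.

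Conversely, define $q_n=w^{2^n}/c_n$ from this sequence. Since $c_n\asymp\rho$, we have $\rho q_n\in\mathcal W$. The variance associated with $q_n$ is at most $\int\rho q_n^2<\infty$, so $q_n$ defines a law $X_n\in\Upsilon_+$. The recursion gives $q_{n-1}^2\propto q_n/Kq_n$, and so $X_n=TX_{n-1}$ by Theorem 2.1. It also gives
$$c_0=c_N^{\,2^{-N}}\prod_{n=1}^N[Kq_n]^{2^{-n}}.$$
Letting $N\to\infty$ and using (11) shows that $W(X_0)=w$.

*Continuity of $W^{-1}$.* Let $d_H(w,\tilde w)=\varepsilon\le1$, and scale $\tilde w$ so that $w\le\tilde w\le ew$. Lemma 6.3 provides one $M$ for all such $\tilde w$. Since $K$ is positive, it does not increase $d_H$. Hence
$$d_H(c_{n-1},\tilde c_{n-1})\le\theta\,d_H(c_n,\tilde c_n)+2^{n-1}\varepsilon.$$
It follows that $d_H(w/c_0,\tilde w/\tilde c_0)\le\theta^N\Delta+2^N\varepsilon$ for every $N$. This proves continuity. □

**Proof of Theorem 4.2.** (a) Take $M,\eta$ from Lemma 6.3 with $s_0=2$. For $n\ge1$, scale $q_n$ so that $q_n\,dp=\nu_n/c_n$. By (1), (2) and (16), the corresponding standard deviation $s_n$ satisfies
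$$\frac1{2M}\le\int\rho q_n\le s_n\le\int q_n\le\frac M2.\tag{18}$$
So the standardized $X_n$ has a range of length at most $M^2$.

Suppose that $\nu_n\to\nu$. By (15), $\nu$ is carried by $\{\rho\ge\eta\}$, and it belongs to $\mathcal N_M$. Let $c\in\mathcal K_M$ be the fixed point of $R_\nu$. The functions $s\mapsto k(p,s)/\rho(p)$, $0<p<1$, are concave with values in $[0,1]$. They are therefore equicontinuous on compact subsets of $(0,1)$. Together with (15), this gives
$$K(\nu_n/c)/\rho\to K(\nu/c)/\rho\quad\text{uniformly on }(0,1).$$
The limit is at least $1/(2M)$, so $d_H(R_{\nu_n}c,c)\to0$. By (17),
$$d_H(c_{n-1},c)\le\theta\,d_H(c_n,c)+o(1).$$
These distances are bounded, so taking upper limits shows that $d_H(c_n,c)\to0$.

Using (15) again, $q_n\,dp\to\nu/c$ weakly on $[0,1]$. Hence $X_n$ converges to the standardized $Y$ with $dQ_Y\propto\nu/c$. The fixed point equation says $K(\nu/c)\propto c$, so $\nu_Y=\nu$.

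If also $\nu_{Y'}=\nu$, then $c'=[K(dQ_{Y'})]$ satisfies $dQ_{Y'}\propto\nu/c'$ and $c'=[K(\nu/c')]$. Lemma 6.4 gives $c'=c$, so $Y'=Y$.

Conversely, suppose that $X_n\to Y$ in law. The standardized quantile functions $Q_n$ converge boundedly a.e. to $Q_Y$. Thus $Y$ is standardized and $dQ_n\to dQ_Y$ vaguely on $(0,1)$. By (2), $g_n$ converges to $[K(dQ_Y)]$ locally uniformly, and hence so does $c_n$. Since $\nu_n=s_nc_n\,dQ_n$, (15) and (18) show that every weak limit point of $\nu_n$ is a probability measure proportional to $\nu_Y$. So $\nu_n\to\nu_Y$.

(b) A standardized $Y$ is bounded with atoms at both extreme values exactly when $Q_Y$ is constant near $0$ and near $1$. This means that $\nu_Y$ has compact support in $(0,1)$. Necessity therefore follows from (a) and (15).

For sufficiency, let $I\subset(0,1)$ be a compact interval of positive length carrying $\nu_Y$. Take pairwise disjoint Borel sets $B_1,B_2,\dots$, each meeting every interval in positive measure. Partition $I$ into intervals $I'$ of positive length at most $1/j$. Choose $E_j\subset B_j\cap I$ of positive measure with $|E_j\cap I'|$ proportional to $\nu_Y(I')$. The uniform laws on the sets $E_j$ converge to $\nu_Y$.

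Define $w=1-2^{-j}$ on $E_j$ and $w=\rho$ elsewhere. Then $w\asymp\rho$, so $X=W^{-1}(w)$ has $q\asymp1$, which is (10). The measure $\nu_n$ is a mixture of the uniform laws on the $E_j$ and one further law. The weight of each component tends to 0, since $w$ takes a strictly larger value on some later $E_j$. Therefore $\nu_n\to\nu_Y$, and (a) applies.

(c) For every $X\in\Upsilon_+$, the function $c_0$ is concave and $c_0\asymp\rho$. So $c_0/\rho$ extends to a positive continuous function on $[0,1]$. Hence $W$ maps $\mathcal C$ homeomorphically onto the set of $w$ for which $w/\rho$ is positive and continuous on $[0,1]$.

In that space, the functions whose set of maximum points has diameter less than $1/j$ form an open set. So the functions with a unique maximum point form a $G_\delta$. They are dense: multiply $w$ by $\exp(-\varepsilon(p-p_*)^2)$, where $p_*$ is any maximum point of $w$. When the maximum point is unique, $\nu_n$ tends to the point mass there, and (a) completes the proof. □

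**Proof of Corollary 4.1.** A variable with quantile density $q_n$ has entropy $\int\log q_n$. With the scaling used in (18), the variances lie between two positive constants. The integrals $\int\log c_n$ are bounded by (11). Hence
$$\mathcal J(X_n)=\log\int w^{2^n}-2^n\int\log w+O(1).$$
This gives the stated limit. It is finite and positive because $w\asymp\rho$. In particular $\mathcal J(X_{n+1})/\mathcal J(X_n)\to2$.

In dimension $d$, take $d$ independent copies of $X_n$. The Chernoff–Poincaré inequality tensorizes, so the first NLPCs of the $d$ coordinates form a choice of the first $d$ NLPCs of this vector. Both negentropies are multiplied by $d$, and their ratio still tends to 2. □

## References

[1] T. Berry and J. Harlim. Iterated diffusion maps for feature identification. *Appl. Comput. Harmon. Anal.* **45** (2018) 84–119.

[2] G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.* **85** (1957) 219–227.

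[3] A. A. Borovkov and S. A. Utev. On an inequality and a related characterization of the normal distribution. *Theory Probab. Appl.* **28** (1984) 219–228.

[4] T. Cacoullos and V. Papathanasiou. On upper bounds for the variance of functions of random variables. *Statist. Probab. Lett.* **3** (1985) 175–184.

[5] T. Cacoullos, V. Papathanasiou and S. A. Utev. Variational inequalities with examples and an application to the central limit theorem. *Ann. Probab.* **22** (1994) 1607–1618.

[6] L. H. Y. Chen and J. H. Lou. Characterization of probability distributions by Poincaré-type inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* **23** (1987) 91–110.

[7] D. Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. *Arch. Ration. Mech. Anal.* **161** (2002) 257–269.

[8] T. A. Courtade, M. Fathi and A. Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Ann. Inst. H. Poincaré Probab. Statist.* **55** (2019) 777–790.

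[9] J. Franklin and J. Lorenz. On the scaling of multidimensional matrices. *Linear Algebra Appl.* **114/115** (1989) 717–735.

[10] A. Goia and E. Salinelli. Optimal nonlinear transformations of random variables. *Ann. Inst. H. Poincaré Probab. Statist.* **46** (2010) 653–676.

[11] P. Hajłasz. Change of variables formula under minimal assumptions. *Colloq. Math.* **64** (1993) 93–101.

[12] C. A. J. Klaassen. On an inequality of Chernoff. *Ann. Probab.* **13** (1985) 966–974.

[13] P. A. Knight, D. Ruiz and B. Uçar. A symmetry preserving algorithm for matrix scaling. *SIAM J. Matrix Anal. Appl.* **35** (2014) 931–955.

[14] M. Ledoux, I. Nourdin and G. Peccati. Stein's method, logarithmic Sobolev and transport inequalities. *Geom. Funct. Anal.* **25** (2015) 256–306.

[15] R. J. McCann. A convexity principle for interacting gases. *Adv. Math.* **128** (1997) 153–179.

[16] E. Meckes. On the approximate normality of eigenfunctions of the Laplacian. *Trans. Amer. Math. Soc.* **361** (2009) 5377–5399.

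[17] J. Milnor. *Dynamics in One Complex Variable*, 3rd edition. Princeton Univ. Press, Princeton, 2006.

[18] E. Salinelli. Nonlinear principal components I. Absolutely continuous random variables with positive bounded densities. *Ann. Statist.* **26** (1998) 596–616.

[19] E. Salinelli. Nonlinear principal components II. Characterization of normal distributions. *J. Multivariate Anal.* **100** (2009) 652–660.

[20] J. Serres. Stability of Poincaré constant. arXiv:2105.12607, 2021.
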